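# When does centering separate a team's position from its shape? A Kac–Bernstein theorem with hidden roles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Football formations are estimated from tracking frames that have been centered at the team's centroid. We ask when the centered position of a player is independent of that centroid. We assume that the locations of $d\ge 2$ roles in $\mathbb R^p$ are independent, and that a hidden permutation, independent of the locations, assigns the roles to the players. No moments or densities are assumed. Independence for a single player forces every role to be Gaussian, unless that player takes each role with probability exactly $1/d$. In that case there are exactly two further families of solutions. One is an evenly spaced line in which one role jumps between the two ends. The other consists of discrete Gaussians on the residue classes modulo $d$. Both may be blurred by a common Gaussian law. We also determine when the centroid is independent of the whole centered frame. For $d\ge3$ roles with densities, the centroid, the coordinate standard deviations and the rescaled frame are mutually independent if and only if all roles have the same Gaussian law, with diagonal covariance.

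## 1 Introduction

Tracking data records the locations of a team's players in a sequence of frames. The formation is hard to read from these frames because the whole team travels over the pitch and because players exchange roles. Baouan (2025), building on Bialkowski et al. (2016), treats the two effects in turn. Each frame is first centered at its mean and rescaled along each axis. It is then modeled as $Y=\Pi X$, where $X$ lists independent Gaussian role locations and $\Pi$ is a hidden permutation. A preliminary estimate, the shared component mixture, uses only one player from each frame.

Pooling centered frames gives one picture of each player for the entire pitch. This picture is valid at every position of the team exactly when the player's centered position is independent of the centroid. It is therefore natural to ask which formations have this property. We keep the independent roles and the hidden permutation, and we allow arbitrary role distributions. We have three objectives:

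1. To find when the centroid is independent of the centered position of one player.
2. To find when it is independent of the whole centered frame.
3. To find when rescaling also separates the size of the team from its shape.

When no roles are exchanged, the answer is classical. Kac (1939) and Bernstein (1941) showed that two independent variables with independent sum and difference are Gaussian. Darmois (1953) and Skitovich (1953) extended this to general linear forms, and Ghurye and Olkin (1962) to random vectors. For identically distributed variables, independence of the sample mean and the sample variance already implies normality, see Kagan et al. (1973). Hu and Lin (2021) give related results for functions of the order statistics of an identically distributed sample.

These results do not cover roles that are both different and hidden. A player's centered position is then a linear form with random coefficients. Chistyakov and Götze (2007) treat forms whose random coefficients are mutually independent, whereas ours are tied together because a player holds exactly one role. The closest work is that of Kagan et al. (1997), who showed that $X_0+X_1$ can be independent of $|X_0-X_1|$ for independent variables that are not both Gaussian. The existence of exceptions for two roles is thus due to them. We know of no earlier description of all the exceptions, even in that case.

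In this work, we give that description for any number of roles, any dimension and any distribution of the player's role. The exceptions, which we call *carousels*, require that distribution to be exactly uniform. The proof starts in the manner of Zinger (1958), by deducing from independence that the Laplace transforms are entire. We then show that their zeros are cosets of a group. Positivity on real arguments restricts this group to two forms, which give the two kinds of carousel.

Section 2 sets out the model and constructs the carousels. Section 3 states and discusses the results. In the Appendix, Section A derives a functional equation, Section B locates the zeros of its solutions, and Section C completes the proofs.

## 2 Modeling centered frames

### 2.1 Roles, players and the centroid

Fix $d\ge2$ and $p\ge1$. In football, $d=11$ and $p=2$. The role locations $X_0,\dots,X_{d-1}$ are independent random vectors in $\mathbb R^p$. A random bijection $\sigma$ from the players $\{1,\dots,d\}$ to the roles $\{0,\dots,d-1\}$ is independent of these locations. We write $\Pi$ for its matrix. Player $l$ is located at
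$$Y_l=X_{\sigma(l)}.$$
The centroid $\bar X=\frac1d\sum_kX_k=\frac1d\sum_lY_l$ does not depend on $\sigma$. The *centered frame* is $(Y_l-\bar X)_{l\le d}$.

To follow one player, we write $K$ for that player's role and set
$$\pi_k=P(K=k),\qquad R=X_K-\bar X .$$
The vector $\pi$ is a row of the average permutation matrix $\mathbb E(\Pi)$, and it can be any probability vector. Throughout, Gaussian laws may be degenerate.

**Remark 2.1.** We work with a single regime, and we assume that the roles are independent before centering. Centered positions sum to zero, so they cannot be independent unless they are constant.

One may add to all players a common displacement $A$, independent of $(X,\sigma)$. This leaves the centered frame unchanged. It multiplies the joint characteristic function of the centroid and the centered frame by the characteristic function of $A$. If the latter is nonzero on a dense set, it cancels from every independence relation below, and the results hold unchanged.

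### 2.2 Carousels

Consider independent integer variables $N_0,\dots,N_{d-1}$, with $N_k\equiv k\pmod d$, of one of two kinds.

- **Flat.** $N_k=k$ for $k\ge1$, while $N_0$ takes the values $0$ and $d$, both with positive probability.
- **Theta.** For some $a>0$ and $b\in\mathbb R$ common to all roles,
$$P(N_k=n)\ \propto\ \exp\big(-a(n-b)^2/2\big),\qquad n\in k+d\mathbb Z .$$

We call the formation a *carousel* if, after renumbering the roles,
$$X_k\overset{\text{law}}{=}\xi_k+N_k\,g,\qquad k=0,\dots,d-1. \tag{1}$$
Here $g\in\mathbb R^p\setminus\{0\}$, and the $\xi_k$ are i.i.d. Gaussian vectors independent of the $N_k$.

A flat carousel is an evenly spaced line in which role $0$ appears at either end. In a theta carousel, no role is Gaussian. Both kinds have smooth positive densities when the covariance of $\xi_k$ is nonsingular.

The following proposition explains their relevance. Put $c=(d-1)/2$ and $M=\frac1d\sum_kN_k-c$. Then $M$ is an integer, and it takes the values $0$ and $1$ with positive probability. Let $\mathcal C$ be the set of vectors in $\mathbb Z^d$ whose entries are distinct modulo $d$ and have average $c$.

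**Proposition 2.1.** *There is a symmetric function $\kappa\ge0$ on $\mathcal C$, positive at $(0,\dots,d-1)$, such that for all $n\in\mathcal C$ and $j\in\mathbb Z$,*
$$P\big(\{N_0,\dots,N_{d-1}\}=\{n_1+j,\dots,n_d+j\}\big)=\kappa(n)\,P(M=j).$$

Thus the unlabeled shape of the integers $N_k$ is independent of their average. When the shape moves by one step, each of its points passes to the next role modulo $d$. Gaussian sums over such integer vectors are familiar from the identities of Macdonald (1972) and from the theory of core partitions, see Garvan et al. (1990).

## 3 Results and discussion

### 3.1 One player per frame

**Theorem 3.1.** *Let $d\ge2$, let $X_0,\dots,X_{d-1}$ be independent random vectors in $\mathbb R^p$, and let $K$ be independent of them with law $\pi$. Then $\bar X$ and $X_K-\bar X$ are independent if and only if one of the following holds.*

*(a) Every $X_k$ is Gaussian, and the covariance matrices satisfy $\Sigma_k=\frac1d\sum_l\Sigma_l$ for each $k$ with $\pi_k>0$.*

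*(b) The formation is a carousel, and $\pi_k=1/d$ for every $k$.*

The hypothesis concerns one player, but the conclusion concerns every role, including those that the player never takes. Any departure of $\pi$ from the uniform law forces all the roles to be Gaussian.

**Remark 3.1.** For $d=2$, we have $2R=\varepsilon(X_0-X_1)$, where $\varepsilon$ is an independent random sign. A constant sign gives the Kac–Bernstein theorem, and Theorem 3.1 shows that its conclusion persists for every biased sign.

For a fair sign and $p=1$, the hypothesis says that $X_0+X_1$ is independent of $|X_0-X_1|$. The theorem therefore lists all the pairs with the property studied by Kagan et al. (1997). One such pair consists of a discrete Gaussian conditioned to be even and an independent copy conditioned to be odd.

### 3.2 The complete frame

For a carousel numbered as in (1), we call the assignment *rotation invariant* if $l\mapsto\sigma(l)+1\pmod d$ has the same law as $\sigma$.

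**Theorem 3.2.** *In the model of Section 2.1, the centroid is independent of the centered frame if and only if one of the following holds.*

*(a) The roles are Gaussian with a common covariance matrix. The means and the law of $\sigma$ are arbitrary.*

*(b) The formation is a carousel, and the assignment is rotation invariant.*

Taking $\sigma$ uniform gives the version without labels. The centroid is independent of the multiset $\{X_k-\bar X\}$ exactly for Gaussian roles with a common covariance and for carousels. By Theorem 3.1, this already follows from independence between the centroid and one uniformly chosen element of that multiset.

Rotation invariance implies that no permutation has probability above $1/d$. Hence only case (a) remains when $P(\Pi=I_d)>1/d$. This threshold is sharp, as the uniform law on the $d$ rotations shows. The team averages of $P(\Pi=I_d)$ estimated by Baouan (2025) all exceed $61\%$. At such values, centering separates position from shape only if all roles are translates of one Gaussian law.

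**Remark 3.2.** Suppose that the roles have densities and that the team is displaced by an unknown constant $\alpha\in\mathbb R^p$. Then Theorem 3.2 also describes when the centroid is a sufficient statistic for $\alpha$.

Independence clearly gives sufficiency. Conversely, let $B$ be an event determined by the centered frame. Sufficiency gives one function $h$ such that $P(B\mid\bar X)=h(\bar X+\alpha)$ almost surely, for every $\alpha$. By Fubini's theorem, $h$ is constant Lebesgue-almost everywhere. Since $\bar X$ has a density, $B$ is independent of $\bar X$.

### 3.3 Rescaling the frame

The *normalized frame* is obtained by dividing each coordinate of the centered frame by the standard deviation of the players along that axis.

**Corollary 3.3.** *Suppose that $d\ge3$ and that the roles have densities. The centroid, the vector of standard deviations and the normalized frame are mutually independent if and only if all roles have the same Gaussian law, with diagonal covariance.*

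Under these assumptions, position, size and shape separate exactly only when the roles are indistinguishable.

## 4 Conclusion

We have determined when centering separates position from shape for independent roles with an independent hidden assignment. Hiding the roles preserves the classical Gaussian characterization, except for carousels observed through a uniformly distributed role. Outside the listed cases, a formation estimated from pooled centered frames is an average of distributions that vary with the centroid.

Two questions are left open. The first is whether approximate independence forces the formation to be close to one of the listed cases. The second is to classify, for $d\ge3$, the formations whose centroid is independent of the standard deviations alone.

# Appendix

## A Moments and a functional equation

In Sections A and B, we assume that $\bar X$ and $R=X_K-\bar X$ are independent. We write $J=\{k:\pi_k>0\}$.

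### A.1 Exponential moments

**Lemma A.1.** *For every $k$ and every $\lambda>0$, we have $\mathbb E e^{\lambda|X_k|}<\infty$.*

**Proof.** Split the roles into blocks: one singleton for each element of $J$, and the complement of $J$ if it is nonempty. There are at least two blocks. Let $V_i$ be the average of the $X_k$ in block $i$, and let $\alpha_i$ be the size of that block divided by $d$. The $V_i$ are independent, and
$$\bar X=\sum_i\alpha_iV_i,\qquad \sum_i\alpha_i=1,\qquad \frac1d\le\alpha_i\le1-\frac1d .$$
Choose $L>0$ such that $P(|V_i|\le L)\ge\frac12$ for all $i$ and $P(|R|>L/d)\le\frac12\min_{k\in J}\pi_k$.

Let $E=\{|\bar X|>r\}$. By independence,
$$\sum_{k\in J}\pi_k\,P\big(E,\ |X_k-\bar X|>L/d\big)=P(E)\,P(|R|>L/d).$$
So, on a subset of $E$ of probability at least $P(E)/2$, we have $|X_k-\bar X|\le L/d$ for all $k\in J$. The centered positions sum to zero, so on this subset $|V_i-\bar X|\le L$ for all $i$. Therefore
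$$P(|\bar X|>r)\le2\prod_iP(|V_i|>r-L). \tag{2}$$

Now suppose that $|V_i|>r-L$ and that all other block averages have norm at most $L$. Then $|\bar X|>\alpha_ir-L$. The coefficient of $V_i$ in $R$ is $1-\alpha_i$ or $-\alpha_i$, and the other coefficients have total modulus at most $2$. Hence $|R|>r/d-3L$. Independence gives
$$P(|V_i|>r-L)\le2^d\,P(|\bar X|>\alpha_ir-L)\,P(|R|>r/d-3L). \tag{3}$$

Put $H(r)=-\log P(|\bar X|>r)$ and $H_R(r)=-\log P(|R|>r)$, with values in $[0,\infty]$. Combining (2) and (3), we obtain a constant $C$ such that
$$H(r)\ge\sum_iH(\alpha_ir-L)+H_R(r/d-3L)-C. \tag{4}$$
Since $H_R\to\infty$, there is $r_0$ such that $H(r)\ge\sum_iH(\alpha_ir-L)$ for $r\ge r_0$.

Choose $r_1>0$ with $H(r_1)>0$, and put $r_2=\max(r_0,d(r_1+L))$. Choose $\epsilon>0$ such that $H(r)\ge\epsilon(r+2L)$ on $[r_1,r_2]$. For $r>r_2$, each $\alpha_ir-L$ lies in $[r_1,r-L]$. Induction over intervals of length $L$ then gives
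$$H(r)\ge\epsilon\sum_i(\alpha_ir+L)\ge\epsilon(r+2L)\qquad(r>r_2).$$
Thus $\gamma=\liminf_{r\to\infty}H(r)/r$ is positive.

If $\mathbb Ee^{\lambda|\bar X|}$ is finite, then so is each $\mathbb Ee^{\lambda|X_k|/d}$, by conditioning on the other roles. So each $X_k$, and hence $R$, has some exponential moment. This means that $\gamma_R=\liminf H_R(r)/r>0$. Inequality (4) now gives $\gamma\ge\gamma+\gamma_R/d$, so $\gamma=\infty$. Hence $\bar X$ has all exponential moments, and so does each $X_k$. ∎

### A.2 The equation and the growth of its solutions

By Lemma A.1, the functions
$$\varphi_k(t)=\mathbb Ee^{t\cdot X_k},\qquad \psi(t)=\mathbb Ee^{t\cdot\bar X},\qquad \rho(t)=\mathbb Ee^{t\cdot R}$$
are entire on $\mathbb C^p$, where the dot product is bilinear. They are positive on $\mathbb R^p$, and their zero sets are invariant under complex conjugation. Moreover, $\psi(ds)=\prod_k\varphi_k(s)$.

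We have $x\cdot R+(ds+x)\cdot\bar X=x\cdot X_K+s\cdot\sum_lX_l$. Taking the expectation of the exponential of each side gives
$$\sum_k\pi_k\,\varphi_k(s+x)\prod_{l\ne k}\varphi_l(s)=\rho(x)\,\psi(ds+x),\qquad s,x\in\mathbb C^p. \tag{5}$$

**Lemma A.2.** *Each $\varphi_k$ has order at most $2$. For $k\in J$, the function $\nabla\log\varphi_k-\frac1d\sum_l\nabla\log\varphi_l$ is bounded on $\mathbb R^p$.*

**Proof.** For real $s$, change the probability measure by the density $e^{ds\cdot\bar X}/\psi(ds)$. The variables $K,X_0,\dots,X_{d-1}$ remain independent, and $K$ keeps its law. The vector $X_k$ now has mean $m_k=\nabla\log\varphi_k(s)$ and covariance $\nabla^2\log\varphi_k(s)$. The law of $R$ is unchanged, because the density depends only on $\bar X$. With $\bar m=\frac1d\sum_lm_l$, it follows that
$$\mathbb E|R|^2=\sum_k\pi_k\Big(|m_k-\bar m|^2+\sum_l\big(\mathbf 1_{l=k}-\tfrac1d\big)^2\operatorname{tr}\nabla^2\log\varphi_l(s)\Big).$$
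All terms are nonnegative, and the left side does not depend on $s$. This proves the second assertion.

Since $(\mathbf 1_{l=k}-1/d)^2\ge d^{-2}$, the identity also bounds every Hessian on $\mathbb R^p$. Hence $|\varphi_l(t)|\le\varphi_l(\operatorname{Re}t)\le e^{C(1+|t|^2)}$. ∎

We use Hadamard's factorization theorem in the following form.

**(H)** *If two nonzero entire functions on $\mathbb C^p$ have order at most $2$, and their quotient is entire and has no zeros, then the quotient is $e^q$ for a polynomial $q$ of degree at most $2$.*

Our functions equal $1$ at the origin, so this follows from the one-variable theorem on each line through the origin. They are also positive on $\mathbb R^p$, so we may take $q$ real with $q(0)=0$.

## B The zeros of the Laplace transforms

Let $Z_k$, $Z$ and $T$ be the zero sets of $\varphi_k$, $\psi$ and $\rho$. Thus $Z/d=\bigcup_kZ_k$. In this section we assume that $Z$ is nonempty.

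### B.1 Behavior at one zero

**Lemma B.1.** *The sets $Z_k$ are pairwise disjoint, and all zeros of $\varphi_k$ and $\psi$ have multiplicity one. If $s\in Z_k$, then $\pi_k=1/d$ and*
$$Z_k-s=T\ \sqcup\ (Z-ds). \tag{6}$$

**Proof.** Let $s\in Z/d$. Let $n_l\ge0$ be the order of vanishing of $\varphi_l$ at $s$, and put $n=\sum_ln_l\ge1$. Choose a direction $v$ such that $\varphi_l(s+\epsilon v)\sim C_l\epsilon^{n_l}$ as $\epsilon\to0$, with $C_l\ne0$ for every $l$.

Evaluate (5) at $(s+\epsilon v,\ \epsilon yv)$, where $y\in\mathbb C$. Dividing by $\epsilon^n\prod_lC_l$ and letting $\epsilon\to0$ gives
$$\sum_l\pi_l(1+y)^{n_l}=(1+y/d)^n .$$
The right side has degree $n$. So $n_k=n$ for some $k$, and all other $n_l$ are zero. The coefficient of $y$ gives $\pi_k=1/d$, and the coefficient of $y^n$ gives $\pi_k=d^{-n}$. Hence $n=1$.

At such a point $s$, only one term of (5) survives:
$$\frac1d\,\varphi_k(s+x)\prod_{l\ne k}\varphi_l(s)=\rho(x)\,\psi(ds+x).$$
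Comparing the zeros in $x$ gives (6). The union is disjoint because $\varphi_k$ has no multiple zero. ∎

### B.2 The zeros are cosets

**Lemma B.2.** *There are subgroups $\Lambda\subset G$ of $\mathbb C^p$ such that $Z$ is a coset of $\Lambda$, every nonempty $Z_k$ is a coset of $G$, and $T=G\setminus\Lambda$.*

**Proof.** We first show that $T$ is nonempty. Suppose otherwise, and take $z\in Z$, with $s=z/d\in Z_k$. Since $\bar s\in Z_k$, equation (6) gives $z+\bar s-s\in Z$. This point has the same real part as $z$, and its imaginary part is $(1-2/d)\operatorname{Im}z$. Iterating, and using that $Z$ is closed, we obtain $\operatorname{Re}z\in Z$. This contradicts the positivity of $\psi$ on $\mathbb R^p$.

Let $G$ be the group generated by $T$. By (6), we have $Z_k+T\subset Z_k$. Equation (6) also gives $z-(d-1)s'\in Z_k$ for all $z\in Z$ and $s'\in Z_k$. Given $s\in Z_k$ and $\tau\in T$, take $z=ds$ and $s'=s+\tau$. This yields $s-(d-1)\tau\in Z_k$. Adding $\tau$ a further $d-2$ times gives $s-\tau\in Z_k$. Therefore $Z_k+G=Z_k$.

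Now fix $z\in Z$, with $s=z/d\in Z_k$. By (6),
$$Z-z=(Z_k-s)\setminus T .$$
Here $Z_k-s$ is a union of cosets of $G$ that includes $G$ itself, and $T$ is a nonempty subset of $G\setminus\{0\}$. So $z+G$ is the only coset of $G$ that meets $Z$ without being contained in $Z$.

This description of $z+G$ does not depend on $z$. Hence all of $Z$ lies in one coset of $G$. It follows that $Z_k-s=G$, and that $Z-z=G\setminus T$ for every $z\in Z$.

Put $\Lambda=G\setminus T$. If $\lambda\in\Lambda$, then $z+\lambda\in Z$, so $\Lambda-\lambda=Z-(z+\lambda)=\Lambda$. Thus $\Lambda$ is a subgroup. ∎

### B.3 The two possible groups

**Lemma B.3.** *There are $g\in\mathbb R^p\setminus\{0\}$, $x_0\in\mathbb R$ and $\omega\ge0$ such that, with $\ell(t)=g\cdot t$,*
$$\Lambda=\ell^{-1}(\omega\mathbb Z+2\pi i\mathbb Z),\qquad G=\ell^{-1}\Big(\omega\mathbb Z+\frac{2\pi i}{d}\mathbb Z\Big),$$
$$Z=\ell^{-1}(x_0+i\pi+\omega\mathbb Z+2\pi i\mathbb Z).$$

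**Proof.** The groups $G$ and $\Lambda$ are closed, so near the origin each coincides with a real subspace. By Lemma B.1, both are smooth complex hypersurfaces. Since $\Lambda\subset G$, the two subspaces are the same complex hyperplane.

The group $\Lambda=Z-Z$ is invariant under conjugation. So this hyperplane is the kernel of $\ell(t)=g\cdot t$ for some real $g\neq0$. The images $\Lambda_0=\ell(\Lambda)$ and $G_0=\ell(G)$ are discrete subgroups of $\mathbb C$. The set $S=\ell(Z)$ is a coset of $\Lambda_0$. It is invariant under conjugation and contains no real point.

For $\lambda\in\Lambda_0$, we have $2i\operatorname{Im}\lambda\in\Lambda_0$. So $\operatorname{Im}\Lambda_0=h\mathbb Z$ for some $h\ge0$. The set $\operatorname{Im}S$ is a coset of $h\mathbb Z$ that is symmetric and avoids $0$. Hence $h>0$, and $S$ contains a point $x_0+ih/2$ with $x_0$ real. Subtracting its conjugate shows that $ih\in\Lambda_0$.

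Rescale $g$, and $x_0$ with it, so that $h=2\pi$. Write $\Lambda_0\cap\mathbb R=\omega\mathbb Z$ with $\omega\ge0$. This gives the formulas for $\Lambda$ and $Z$.

Some $\ell(Z_k)$ contains $(x_0+i\pi)/d$ and its conjugate, so $2\pi i/d\in G_0$. Since $dZ_k\subset Z$, we also have $G_0\subset\Lambda_0/d$. Thus $G_0=(G_0\cap\mathbb R)+\frac{2\pi i}d\mathbb Z$. Finally, $T=G\setminus\Lambda$ has no real point, because $\rho$ is positive on $\mathbb R^p$. Hence $G_0\cap\mathbb R=\omega\mathbb Z$. ∎

## C Proofs of the results

**Proof of Proposition 2.1.** In the flat case, the set of the $N_k$ is $\{0,\dots,d-1\}+M$. We take $\kappa$ to be the indicator of the rearrangements of $(0,\dots,d-1)$.

In the theta case, the set $\{n_l+j\}$ contains exactly one integer in each residue class. Its probability is $C\exp\big(-\frac a2\sum_l(n_l+j-b)^2\big)$, where $C$ depends on neither $n$ nor $j$. Since $n$ has average $c$,
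$$\sum_l(n_l+j-b)^2=\sum_l(n_l-c)^2+d(j+c-b)^2 .$$
So the probability is a positive function of $n$ times a function of $j$. Summing over the sets $\{n_l\}$ shows that the second factor is proportional to $P(M=j)$. ∎

**Lemma C.1.** *For a carousel, the centroid is independent of the centered frame if and only if the assignment is rotation invariant.*

**Proof.** Since the $\xi_k$ are i.i.d., the frame has the law of $(\xi'_l+N_{\sigma(l)}g)_l$, where the $\xi'_l$ are i.i.d. Gaussian and independent of $(N,\sigma)$.

The joint characteristic function of the centroid and the centered frame is the product of a Gaussian part and a discrete part. The Gaussian part never vanishes. It also factorizes, because the mean of the $\xi'_l$ is independent of their deviations from that mean. So independence holds if and only if $M$ is independent of $(N_{\sigma(l)}-M)_l$.

By Proposition 2.1, for $n\in\mathcal C$ and every $j$ with $P(M=j)>0$,
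$$P\big(N_{\sigma(l)}-M=n_l\text{ for all }l\ \big|\ M=j\big)=\kappa(n)\,P\big(\sigma(l)\equiv n_l+j\ (\mathrm{mod}\ d)\text{ for all }l\big).$$
Under rotation invariance, this does not depend on $j$. Conversely, compare $j=0$ with $j=1$, and let $n$ run through the rearrangements of $(0,\dots,d-1)$. This gives rotation invariance. ∎

**Proof of Theorem 3.1.** We begin with sufficiency. In case (a), for $k\in J$,
$$\operatorname{Cov}(X_k-\bar X,\bar X)=\frac1d\Big(\Sigma_k-\frac1d\sum_l\Sigma_l\Big)=0 .$$
So each such $X_k-\bar X$ is independent of $\bar X$, and hence so is $R$. In case (b), apply Lemma C.1 to a uniform $\sigma$ and take $K=\sigma(1)$.

Conversely, suppose that $\bar X$ and $R$ are independent. There are three cases.

*Case 1: $Z$ is empty.* By Lemma A.2 and (H), each $\log\varphi_k$ is a polynomial of degree at most $2$. So every role is Gaussian. For $k\in J$, Lemma A.2 says that $(\Sigma_k-\frac1d\sum_l\Sigma_l)s$ is bounded in $s$. This gives (a).

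*Case 2: $Z$ is nonempty and $\omega=0$.* By Lemma B.3, $Z/d$ is a single coset of $G$. So exactly one of the $\varphi_k$ has zeros, and we call it $\varphi_0$. Then $\pi_0=1/d$.

With $\beta=e^{-x_0}$, the zeros of $\varphi_0$ are those of $1+\beta e^{d\ell}$, and they are simple. By (H),
$$\varphi_0=u\,\frac{1+\beta e^{d\ell}}{1+\beta},$$
where $\log u$ is a real polynomial of degree at most $2$. By (H) again, all other roles are Gaussian.

For $k\in J\setminus\{0\}$, Lemma A.2 shows that $\nabla\log(\varphi_k/u)$ is bounded on $\mathbb R^p$. Hence $\varphi_k(t)=u(t)e^{a_k\cdot t}$ with $a_k\in\mathbb R^p$.

Fix $z\in Z$. Take any $x$ with $y=e^{\ell(x)}\ne1$, and put $s=(z-x)/d$. The right side of (5) then vanishes, while $\psi(ds)\neq0$. Since $\beta e^{\ell(z)}=-1$, we have
$$\beta e^{d\ell(s)}=-y^{-1},\qquad \beta e^{d\ell(s+x)}=-y^{d-1}.$$
Dividing (5) by $\psi(ds)\,u(s+x)/u(s)$ gives
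$$\sum_{k\in J\setminus\{0\}}\pi_ke^{a_k\cdot x}=-\frac1d\,\frac{1-y^{d-1}}{1-y^{-1}}=\frac1d\sum_{j=1}^{d-1}e^{jg\cdot x}.$$

Distinct exponentials are linearly independent, and the left side has at most $d-1$ terms. So all roles belong to $J$. After renumbering, $a_k=kg$ and $\pi_k=1/d$ for $1\le k\le d-1$. The function $u=\varphi_1e^{-\ell}$ is a Gaussian Laplace transform. The formation is therefore a flat carousel.

*Case 3: $Z$ is nonempty and $\omega>0$.* Now $Z/d$ consists of $d$ cosets of $G$. So every $\varphi_k$ has zeros, and $\pi$ is uniform by Lemma B.1. After renumbering,
$$\ell(Z_k)=\frac{x_0+k\omega+i\pi}{d}+\omega\mathbb Z+\frac{2\pi i}d\mathbb Z . \tag{7}$$

Take theta variables $N_k$ with $a=\omega/d$ and $b=d/2-x_0/\omega$, and put $\theta_k(x)=\mathbb Ee^{xN_k}$. These are entire functions of order $2$.

We use the classical description of the zeros of Jacobi's theta function, see Whittaker and Watson (1927, Chapter 21). For $A>0$, the zeros of $\sum_{j\in\mathbb Z}e^{-Aj^2/2+jy}$ are simple, and they form the set
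$$A\big(\mathbb Z+\tfrac12\big)+2\pi i\big(\mathbb Z+\tfrac12\big).$$
Writing $n=k+dj$, we apply this with $A=ad^2$ and $y=d(x-a(k-b))$. It shows that the zeros of $\theta_k$ are simple and form exactly the set (7).

With $\zeta=e^{2\pi i/d}$, the defining series also gives
$$\theta_k(x+2\pi i/d)=\zeta^k\theta_k(x),\qquad \theta_k(x+\omega)=e^{dx+\omega(b+d/2)}\,\theta_k(x). \tag{8}$$

By (H), $\varphi_k(t)=e^{q_k(t)}\theta_k(\ell(t))$, where $q_k$ is a real polynomial of degree at most $2$ and $q_k(0)=0$. By (8), the ratio $\theta_k/\theta_0$ is periodic on $\mathbb R$, where it is also positive. Lemma A.2 then shows that $\nabla(q_k-q_0)$ is bounded. So $q_k(t)=q_0(t)+c_k\cdot t$ with $c_k\in\mathbb R^p$. We claim that every $c_k$ is zero.

Choose $e\in\mathbb R^p$ with $\ell(e)=1$, and let $\Gamma=\Lambda\cap\mathbb R^p$. For $v\in\Gamma$ and $1\le r\le d-1$, the point $\tau=(2\pi ir/d)e+v$ lies in $G\setminus\Lambda=T$. Equation (5) at $s=0$, $x=\tau$ gives $\sum_k\varphi_k(\tau)=0$. By (8) and $\theta_k(0)=1$, this becomes
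$$\sum_k\zeta^{kr}\exp\Big(\frac{2\pi ir}{d}\,c_k\cdot e\Big)\exp(c_k\cdot v)=0\qquad(v\in\Gamma).$$

The group $\Gamma$ spans $\mathbb R^p$. So distinct real vectors $c_k$ define distinct characters of $\Gamma$, and these are linearly independent. The coefficient of the trivial character gives
$$\sum_{k:\,c_k=0}\zeta^{kr}=0\qquad(r=1,\dots,d-1).$$
By Fourier inversion on $\mathbb Z/d\mathbb Z$, the indicator of $\{k:c_k=0\}$ is constant. Since $c_0=0$, the claim follows.

It remains to check that $e^{q_0}$ is a Gaussian Laplace transform. Write $q_0(t)=\mu\cdot t+\frac12t^\top\Sigma t$. For real $t$ with $\ell(t)\in2\pi\mathbb Z$, we have $\theta_0(i\ell(t))=1$. Hence
$$e^{-t^\top\Sigma t/2}=|\varphi_0(it)|\le1 .$$
Every line through the origin of $\mathbb R^p$ contains a nonzero such $t$, so $\Sigma$ is positive semidefinite. The formation is therefore a theta carousel. ∎

**Proof of Theorem 3.2.** In case (a), the jointly Gaussian vectors $\bar X$ and $(X_k-\bar X)_k$ are uncorrelated, hence independent. Applying an independent permutation preserves this. Case (b) follows from Lemma C.1.

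Conversely, apply Theorem 3.1 to $K=\sigma(l)$ for each player $l$. If the formation is a carousel, Lemma C.1 gives (b). Otherwise, case (a) of Theorem 3.1 holds for every player. Each role is taken by some player with positive probability, so all covariances equal their average. ∎

**Proof of Corollary 3.3.** Let $\mathcal H=\{y\in\mathbb R^d:\sum_ly_l=0\}$, and let $U_i\in\mathcal H$ list the $i$-th coordinates of the centered frame. Up to constant factors, the standard deviations are $r_i=|U_i|$, and the normalized frame consists of the directions $\eta_i=U_i/r_i$.

If the roles are i.i.d. Gaussian with diagonal covariance, the $U_i$ are independent isotropic Gaussian vectors in $\mathcal H$, independent of $\bar X$. This gives the required mutual independence.

Conversely, mutual independence makes $\bar X$ independent of the centered frame. By Theorem 3.2, we may write $X_k=\xi_k+\nu_k$, where the $\xi_k$ are i.i.d. centered Gaussian with covariance $\Sigma$. The $\nu_k$ are independent of them, and are either constants or the vectors $\mu+N_kg$ of a carousel. Since the roles have densities, $\Sigma$ is nonsingular.

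So $U_i$ is the sum of a nondegenerate isotropic Gaussian vector in $\mathcal H$ and an independent vector $W_i$ taking countably many values. In particular, $U_i$ has a continuous positive density. The law of $\eta_i$ given $r_i\le\epsilon$ therefore tends to the uniform law as $\epsilon\to0$. As $\eta_i$ is independent of $r_i$, it is uniform, and the law of $U_i$ is invariant under orthogonal maps of $\mathcal H$.

Dividing characteristic functions shows that the law of $W_i$ has the same invariance. Since $W_i$ is discrete and $\dim\mathcal H\ge2$, this forces $W_i=0$. This holds for every axis, so all the $\nu_k$ coincide almost surely. That excludes carousels, and the roles are i.i.d. Gaussian.

Finally, given $(r_i)_i$, the directions have a density proportional to
$$\exp\Big(-\sum_{i<j}(\Sigma^{-1})_{ij}\,r_ir_j\ \eta_i\cdot\eta_j\Big)$$
with respect to the product of the uniform laws. This conditional density is continuous in the $r_i$, and it tends to $1$ as they tend to $0$. By independence, it must be identically $1$. The exponent is then constant in the directions. Changing the signs of the $\eta_i$ one at a time shows that $(\Sigma^{-1})_{ij}=0$ for $i\ne j$. Hence $\Sigma$ is diagonal. ∎
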